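\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\poly}{poly}

\title{Lifting uniform learners one level at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
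\maketitle

\begin{abstract}
We give a short, self-contained proof of the lifting theorem of Blanc, Lange,
Malik, and Tan. The theorem turns an $m$-sample uniform-distribution learner
into a learner for depth-$d$ decision tree distributions over $\bits^n$ that
runs in time $\poly(n)\cdot(dm/\eps)^{O(d)}$. It needs only random examples
if the distribution is monotone, and subcube conditional samples otherwise.

Our lifter is one recursion, analyzed by one induction, and it never learns
the distribution. It keeps the original running time, which the later lifter
of Blanc, Lange, Strassle, and Tan gives up, and it needs only
$4^d\cdot\poly(dm/\eps)\cdot\log n$ labeled examples.
\end{abstract}

\section{Introduction}

A PAC learner~\cite{Val84} must succeed under every input distribution, but
many of the best algorithms we have, such as that of~\cite{LMN93}, assume the
uniform one. A \emph{lifting theorem} weakens this assumption while treating
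the algorithm as a black box.

\paragraph{Lifting by decomposition.}
Blanc, Lange, Malik, and Tan~\cite{BLMT23} lifted any $m$-sample
uniform-distribution learner to distributions whose pmf is a depth-$d$
decision tree, in time $\poly(n)\cdot(dm/\eps)^{O(d)}$. Most of their proof
goes into learning the distribution. It combines the pruning lemma
of~\cite{BLQT21}, inequalities in both directions between total influence and
distance to uniformity, and estimators for influences. A second stage
analyzes the learner on the leaves of the resulting tree.

\paragraph{Lifting by validation.}
Blanc, Lange, Strassle, and Tan~\cite{BLST25} gave the simplest earlier lifter
that we know of. It trains on every subcube of codimension at most $d$ and
finds the tree of hypotheses with the least test error. It needs no
conditional samples, but it takes time $n^{O(d)}$ however small $m$ is, so it
does not imply the theorem of~\cite{BLMT23}. For instance, when $\eps$ is
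constant, $m=\poly(\log n)$, and $d=\log n/\log\log n$, the original bound is
polynomial and $n^{O(d)}$ is not.

\subsection{This work}

We prove the original theorem, with its original running time, by handling
one level of the tree at a time. A learner for depth $t$ calls a learner for
depth $t-1$ a few times and keeps the best result on a holdout set.

Compared with~\cite{BLMT23}, we do not learn the distribution and use neither
inequality on total influence. Compared with~\cite{BLST25}, we do not prove
that a search over trees is optimal, and we need no generalization bound for
the class of trees. The only concentration bound in the argument is
Hoeffding's inequality, applied within a single call.

\section{Our results}

\begin{definition}[Depth-$d$ distribution]
A distribution $\D$ over $\bits^n$ has \emph{depth $d$} if its pmf is computed
by a decision tree of depth at most $d$. It is \emph{monotone} if its pmf is
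nondecreasing in each coordinate.
\end{definition}

A \emph{subcube conditional sample}~\cite{CRS15,BC18} is an unlabeled draw
from $\D$ conditioned on a subcube of the algorithm's choice.

\subsection{Main result: A short proof of the lifting theorem}

\begin{theorem}[\cite{BLMT23}; see Theorem~\ref{thm:formal} for the formal version]
\label{thm:lift}
Suppose that a class closed under restrictions is learnable to error $\eps$
under the uniform distribution, with $m$ examples and in time $\poly(n,m)$.
Then it is learnable to error $2\eps$ under depth-$d$ distributions in time
$\poly(n)\cdot(dm/\eps)^{O(d)}$. Random examples suffice for monotone
distributions. For general ones the learner also takes subcube conditional
samples.
\end{theorem}

The statement in~\cite{BLMT23} writes $\eps$ for both errors, and the proof
there gives $O(\eps)$. Our formal version gives $\eps+\gamma$ for arbitrarily
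small $\gamma$.\footnote{Some slack is unavoidable. A random constant has
error at most $\frac12$ on any target with probability at least $\frac12$.
Under the uniform distribution and a random target, no learner that sees
$\poly(n)$ labels raises this probability beyond $\frac12+o(1)$.}
The influence-oracle, robust, and agnostic versions follow from the same
proof (Remarks~\ref{rem:access} and~\ref{rem:robust}).

\paragraph{Proof overview of Theorem~\ref{thm:lift}.}
Let $\Delta_t$ be the $\ell_1$ distance from the current pmf to the nearest
depth-$t$ tree. We show by induction that the level-$t$ learner has expected
error at most about
\[
  \eps+4m\cdot\Delta_t .
\]
For $t=0$, this holds because $m$ examples cannot distinguish a nearly uniform
distribution from the uniform one. For $t\ge1$, consider the root of the
nearest tree. If it has small influence, then $\Delta_{t-1}\approx\Delta_t$,
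and the level-$(t-1)$ learner already works. Otherwise it is one of a few
influential coordinates, and we can afford to try splitting on each of them.
Since $\Delta_d=0$, the theorem follows. The algorithm never estimates
$\Delta_t$.

\subsection{A by-product: Learning decision tree distributions}

Our proof of Theorem~\ref{thm:lift} does not use the decomposition theorem
of~\cite{BLMT23}. That theorem also follows quickly from our two lemmas, as we
show separately in Section~\ref{sec:decomp}.

\begin{theorem}[\cite{BLMT23}]
\label{thm:decomp}
Let $d\ge1$ and $\eps,\delta\in(0,\frac12]$. Given a depth-$d$ distribution
$\D$, one can find, with probability at least $1-\delta$ and in time
$\poly(n)\cdot(d/\eps)^{O(d)}\log(1/\delta)$, a depth-$d$ tree representing a
distribution within total variation distance $\eps$ of $\D$. The access
required is random samples if $\D$ is monotone, and subcube conditional
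samples otherwise.
\end{theorem}

\subsection{Other related work}

\paragraph{Pruning.}
Lemma~\ref{lem:split}(b) is the one-node step of the pruning lemma of Blanc,
Lange, Qiao, and Tan~\cite{BLQT21}, which strengthens the inequality
of~\cite{OSSS05}. We include its proof. Trying several high-scoring roots and
keeping the best is also from~\cite{BLQT21}; see too the Top-$k$ algorithm
of~\cite{BLP23}.

\paragraph{Validation and influences.}
The idea of lifting by held-out error, without learning $\D$, is due
to~\cite{BLST25}, as is the $2^{O(d)}$ dependence of the sample size. The
expression of influence as an average edge bias, and as a coordinate mean in
the monotone case, is from~\cite{BLMT23}. Bounding total influence by depth
is standard. The conditional samples we take are those of the coordinate
oracle of~\cite{BCSV23}.

Our contribution is the inductive guarantee of
Proposition~\ref{prop:main}, which handles the search, the sample sizes, and
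generalization together. We also observe that influences need not be
estimated, because a one-bit statistic ranks the coordinates well enough.

\section{Discussion and future work}

The factor $m^{O(d)}$ has a single source in our proof. A black-box learner is
only guaranteed to tolerate distance $O(1/m)$ from uniform, so we must try
every coordinate whose influence exceeds roughly $\eps/(dm)$. We do not know
whether time $\poly(n,m)\cdot(d/\eps)^{O(d)}$ is achievable for every learner.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $\D$ is a depth-$d$ distribution. A \emph{subcube}
$\rho\subseteq\bits^n$ fixes $|\rho|$ coordinates and leaves the others
\emph{free}. We identify the nodes of a decision tree with subcubes. We write
$\U_\rho$ for the uniform distribution on $\rho$ and, when $\D(\rho)>0$,
$\D_\rho$ for $\D$ conditioned on $\rho$. For free $i$ and $b\in\bits$, let
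$\rho_{i,b}=\{x\in\rho:x_i=b\}$. In weighted sums over subcubes, those of mass
zero are omitted.

The point $x^{\oplus i}$ is $x$ with coordinate $i$ flipped, and
$g^{\oplus i}(x)=g(x^{\oplus i})$. For an assignment $z$ to some coordinates,
the \emph{restriction} $g_z$ overwrites those coordinates with $z$ and then
applies $g$. We write $g_\rho$ when $z$ is the assignment defining $\rho$. A
class is \emph{closed under restrictions} if it contains every restriction of
each member. Finally, $\|g\|_\rho=\sum_{x\in\rho}|g(x)|$, so that
$\TV(P,Q)=\frac12\|P-Q\|_\rho$ for distributions on $\rho$.

\begin{definition}[Influence and distance to depth $t$]
For $\D(\rho)>0$, free $i$, and $t\ge0$, let
\[
  \Inf_i(\rho)=\TV\big(\D_\rho,\D_\rho^{\oplus i}\big),
  \qquad
  \Delta_t(\rho)=\min_G\|\D_\rho-G\|_\rho ,
\]
where $G$ ranges over decision trees of depth at most $t$ with real leaf
values. (The minimum is attained: there are finitely many shapes, and a median
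is optimal at each leaf.)
\end{definition}

\paragraph{Useful inequalities.}
By Hoeffding's inequality and a union bound, $2\lambda^{-2}\ln(2K/\delta)$
independent samples estimate the means of $K$ given $[-1,1]$-valued functions,
all to within $\lambda$, with probability at least $1-\delta$. For
$X\sim\mathrm{Bin}(N,p)$, the identity
$\frac1{j+1}\binom Nj=\frac1{N+1}\binom{N+1}{j+1}$ gives
\begin{equation}
\label{eq:bin}
  p\cdot\E\Big[\frac1{X+1}\Big]=\frac{1-(1-p)^{N+1}}{N+1}\le\frac1{N+1}.
\end{equation}

\section{The split-or-skip lemma}
\label{sec:split}

\begin{lemma}[Split or skip]
\label{lem:split}
Let $\D(\rho)>0$ and $\tau>0$.
\begin{enumerate}
\item[(a)] $\TV(\D_\rho,\U_\rho)\le\Delta_0(\rho)$.
\item[(b)] For each $t\ge1$, at least one of the following holds.

\textbf{Skip:} $\Delta_{t-1}(\rho)\le\Delta_t(\rho)+\tau$.

\textbf{Split:} Some free $i$ has $\Inf_i(\rho)>\tau$ and
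$\sum_b\D_\rho(\rho_{i,b})\,\Delta_{t-1}(\rho_{i,b})\le\Delta_t(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any constant $c$ we have
$\|c-\U_\rho\|_\rho=\big|\sum_{x\in\rho}(c-\D_\rho(x))\big|
\le\|c-\D_\rho\|_\rho$. Hence
$\|\D_\rho-\U_\rho\|_\rho\le2\|\D_\rho-c\|_\rho$.

(b) Let $G$ attain $\Delta_t(\rho)$. We may assume that it queries only free
coordinates, none twice on a path. If $G$ is a leaf, Skip holds. Otherwise let
$i$ be its root and $G_{\pm1}$ its subtrees. If $\Inf_i(\rho)>\tau$, then
Split holds, using the tree $G_b/\D_\rho(\rho_{i,b})$ on $\rho_{i,b}$.

Suppose that $\Inf_i(\rho)\le\tau$. At every $x$, the two values
$G_{+1}(x),G_{-1}(x)$ are $G(x),G(x^{\oplus i})$ in some order. Therefore
\[
  2\Delta_{t-1}(\rho)\le\sum_b\|\D_\rho-G_b\|_\rho
  =\|\D_\rho-G\|_\rho+\|\D_\rho^{\oplus i}-G\|_\rho
  \le2\Delta_t(\rho)+2\Inf_i(\rho),
\]
and Skip holds.
\end{proof}

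\section{Finding influential coordinates}
\label{sec:votes}

We attach to each draw $x\sim\D$ a vector of \emph{votes} $v\in\bits^n$. This
is our only use of monotonicity or of conditional samples.
\begin{itemize}
\item[$\circ$] In the monotone case, $v_i=x_i$.
\item[$\circ$] In the general case, $v_i=x_iy_i$, where $y$ is a fresh draw
from $\D$ conditioned on the subcube $\{x,x^{\oplus i}\}$.
\end{itemize}

\begin{lemma}[Votes track influence]
\label{lem:votes}
If $\D(\rho)>0$, then, with $i$ ranging over the free coordinates,
\[
  \Inf_i(\rho)^2\le\E[v_i\mid x\in\rho]\le\Inf_i(\rho)
  \qquad\text{and}\qquad
  \sum_i\Inf_i(\rho)\le d .
\]
\end{lemma}

\begin{proof}
Let $x\sim\D_\rho$, and let $\beta$ be the conditional mean of $x_i$ given the
edge $\{x,x^{\oplus i}\}$. The mass of an edge times $|\beta|$ is the absolute
difference between the masses of its endpoints, so $\Inf_i(\rho)=\E|\beta|$.
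Given the edge, $v_i$ has mean $\beta=|\beta|$ in the monotone case and
$\beta^2$ in the general case. In both cases
$(\E|\beta|)^2\le\E[\beta^2]\le\E[v_i]\le\E|\beta|$.

Next, $\D_\rho$ is a mixture of the uniform distributions on the subcubes
$\rho\cap\ell$, with weights $\D_\rho(\ell)$, where $\ell$ ranges over the
leaves of the tree computing $\D$. Flipping coordinate $i$ preserves every
component whose leaf does not fix $i$. Hence
$\Inf_i(\rho)\le\sum_{\ell\text{ fixing }i}\D_\rho(\ell)$. Sum over $i$, and
use that each leaf fixes at most $d$ coordinates.
\end{proof}

Let $k=\lceil3d/\tau^2\rceil$. The \emph{shortlist} of a sample from $\rho$
consists of the $k$ free coordinates with the largest total vote, or all free
coordinates if there are fewer than $k$. Ties are broken arbitrarily.

\begin{corollary}
\label{cor:short}
Suppose that $|\hat v_i-\E[v_i\mid x\in\rho]|\le\tau^2/3$ for all free $i$.
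Then every $i$ with $\Inf_i(\rho)>\tau$ is among the $k$ coordinates with the
largest $\hat v_i$.
\end{corollary}

\begin{proof}
Such an $i$ has $\hat v_i>2\tau^2/3$. Every $j$ with $\hat v_j>2\tau^2/3$ has
$\Inf_j(\rho)>\tau^2/3$, and at most $k$ coordinates do.
\end{proof}

\section{Lifting one level at a time: Proof of Theorem~\ref{thm:lift}}
\label{sec:lift}

An algorithm \emph{$(\eps,\delta)$-learns} a class $\Cl$ of functions
$\bits^n\to\{0,1\}$ under a distribution if, for every target $f\in\Cl$, it
turns independent examples $(x,f(x))$ into a hypothesis that has error at most
$\eps$ with probability at least $1-\delta$. As usual, its time bound holds on
all inputs and also covers evaluating the hypothesis.

\begin{theorem}[Formal version of Theorem~\ref{thm:lift}]
\label{thm:formal}
Let $m,d\ge1$ and $\gamma\in(0,\frac12]$, and let $\Cl$ be closed under
restrictions. Suppose that $\A$ $(\eps,\frac12)$-learns $\Cl$ under the
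uniform distribution with $m$ examples in time $\poly(n,m)$. Then there is an
algorithm that $(\eps+\gamma,\frac16)$-learns $\Cl$ under every depth-$d$
distribution in time $\poly(n)\cdot(dm/\gamma)^{O(d)}$, using
\[
  M=4^d\cdot\poly(dm/\gamma)\cdot\log(2n)
\]
random examples and $nM$ subcube conditional samples. For monotone
distributions the conditional samples are not needed.
\end{theorem}

The algorithm is given in Figure~\ref{fig:lift}. Its parameters are
\[
  \alpha=\frac{\gamma}{6(3d+4)},\qquad
  \tau=\frac{\alpha}{4m},\qquad
  r=\Big\lceil4\ln\frac1\alpha\Big\rceil,\qquad
  s=rm+\Big\lceil\frac{18}{\tau^4}\ln\frac{2K}{\alpha}\Big\rceil,
\]
where $K=2n+1+r2^d$. Thus $s$ samples estimate $K$ means to within $\tau^2/3$,
except with probability $\alpha$.

\begin{figure}[ht]
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
$\Lift(\rho,t,S)$:

\smallskip
\textbf{Input:} A subcube $\rho$, a level $t\ge0$, and a list $S$ of labeled
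examples in $\rho$ with their votes.

\textbf{Output:} A hypothesis.
\begin{enumerate}
\item If $|S|<2s$, return the constant $0$. Otherwise let the holdout set $H$
be the first $s$ examples, and let $R$ be the rest.
\item If $t=0$: in each example of $R$, replace the coordinates fixed by
$\rho$ with fresh uniform bits, keeping the label. Run $\A$ on $r$ disjoint
batches of $m$ of these examples. The candidates are the restrictions $g_z$,
for each output $g$ and each assignment $z$ to the coordinates fixed by
$\rho$.
\item If $t\ge1$: the candidates are
  \begin{enumerate}
  \item $h_{\mathrm{skip}}=\Lift(\rho,t-1,R)$;
  \item for each $i$ on the shortlist of $H$, the hypothesis
  $h_i(x)=h_{i,x_i}(x)$, where
  $h_{i,b}=\Lift(\rho_{i,b},\,t-1,\,R\cap\rho_{i,b})$.
  \end{enumerate}
\item Return a candidate with the fewest mistakes on $H$.
\end{enumerate}
\end{tcolorbox}
\caption{The level-$t$ learner, built from the level-$(t-1)$ learner.}
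\label{fig:lift}
\end{figure}

Fix the target $f\in\Cl$. The error and the \emph{excess error} of $h$ on
$\rho$ are
\[
  \err_\rho(h)=\Pr_{x\sim\D_\rho}[h(x)\ne f(x)],
  \qquad
  \ex_\rho(h)=\max\{0,\ \err_\rho(h)-\eps\}\in[0,1].
\]

\begin{proposition}[The inductive guarantee]
\label{prop:main}
Let $\D(\rho)>0$ and $|\rho|+t\le d$. If $S$ consists of $N\ge0$ independent
examples from $\D_\rho$, with labels and votes, then
\[
  \E\big[\ex_\rho(\Lift(\rho,t,S))\big]
  \le4m\,\Delta_t(\rho)+3\alpha(t+1)+4^t\cdot\frac{2s}{N+1}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:formal} given Proposition~\ref{prop:main}]
Run $\Lift(\bits^n,d,S)$ on $M=\lceil4^d\cdot2s/\alpha\rceil$ examples. Their
votes cost at most $nM$ conditional samples. Since $\Delta_d(\bits^n)=0$, the
expected excess error is at most $(3d+4)\alpha=\gamma/6$. By Markov's
inequality, the excess exceeds $\gamma$ with probability at most $\frac16$.
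The recursion has depth $d$ and branching at most $2k+1=\poly(dm/\gamma)$, and
each call does $\poly(n,M)$ work of its own. This gives the running time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We induct on $t$. If $N<2s$, the bound is at least $1$. So assume $N\ge2s$,
which gives $|R|\ge rm$ and $|R|+1\ge(N+1)/2$.

\medskip\noindent\emph{The holdout set.}
If $t=0$, call every candidate \emph{eligible}. If $t\ge1$, imagine computing
$h_i$ for every free $i$, and let the eligible hypotheses be
$h_{\mathrm{skip}}$ and the $h_i$ with $\Inf_i(\rho)>\tau$. All the hypotheses
$g_z$, $h_{\mathrm{skip}}$, and $h_i$ are independent of $H$. Their errors and
the mean votes make up at most $K$ means, so except with probability $\alpha$,
$H$ estimates all of them to within $\tau^2/3$. In that event every eligible
hypothesis is a candidate, by Corollary~\ref{cor:short}, and the error of the
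output exceeds that of any candidate by at most $2\tau^2/3\le\alpha$. Hence
$\E[\ex_\rho(\text{output})]\le
\E[\min_{h\text{ eligible}}\ex_\rho(h)]+2\alpha$, and it remains to show that
\begin{equation}
\label{eq:goal}
  \E\Big[\min_{h\text{ eligible}}\ex_\rho(h)\Big]
  \le4m\,\Delta_t(\rho)+\alpha+3\alpha t+4^t\cdot\frac{2s}{N+1}.
\end{equation}

\medskip\noindent\emph{The case $t=0$.}
Let $\eta=\TV(\D_\rho,\U_\rho)$, which is at most $\Delta_0(\rho)$ by
Lemma~\ref{lem:split}(a). We may assume $m\eta<\frac14$, since
otherwise~\eqref{eq:goal} is trivial.

If a batch were drawn from $\U_\rho$, then $\A$ would receive uniform examples
labeled by $f_\rho\in\Cl$. With probability at least $\frac12$, its output $g$
would have error at most $\eps$ against $f_\rho$. That error is the average
over $z$ of $\Pr_{x\sim\U_\rho}[g_z(x)\ne f(x)]$, so some $g_z$ would have
$\ex_\rho(g_z)\le\eta$.

Drawing the batch from $\D_\rho$ changes the probability of this event by at
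most $m\eta<\frac14$. So all $r$ batches fail with probability at most
$(3/4)^r\le\alpha$, and the left side of~\eqref{eq:goal} is at most
$\eta+\alpha$.

\medskip\noindent\emph{The case $t\ge1$.}
Apply Lemma~\ref{lem:split}(b). If Skip holds, induction gives
\[
  \E[\ex_\rho(h_{\mathrm{skip}})]
  \le4m\big(\Delta_t(\rho)+\tau\big)+3\alpha t+4^{t-1}\cdot\frac{2s}{|R|+1},
\]
which implies~\eqref{eq:goal} because $4m\tau=\alpha$.

If Split holds at $i$, then $h_i$ is eligible. Let $p_b=\D_\rho(\rho_{i,b})$,
and let $N_b\sim\mathrm{Bin}(|R|,p_b)$ count the examples of $R$ in
$\rho_{i,b}$. Given $N_b$, these are independent examples from
$\D_{\rho_{i,b}}$. Therefore
\begin{align*}
  \E[\ex_\rho(h_i)]
  &\le\sum_bp_b\,\E\big[\ex_{\rho_{i,b}}(h_{i,b})\big]
    &&\text{(convexity)}\\
  &\le\sum_bp_b\Big(4m\,\Delta_{t-1}(\rho_{i,b})+3\alpha t
      +4^{t-1}\,\E\Big[\frac{2s}{N_b+1}\Big]\Big)
    &&\text{(induction)}\\
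  &\le4m\,\Delta_t(\rho)+3\alpha t+2\cdot4^{t-1}\cdot\frac{2s}{|R|+1}.
    &&\text{(Split and \eqref{eq:bin})}
\end{align*}
Since $|R|+1\ge(N+1)/2$, this implies~\eqref{eq:goal}.
\end{proof}

This completes the proof of the lifting theorem.

\begin{remark}[Other forms of access]
\label{rem:access}
With an exact influence oracle, shortlist the $k$ most influential coordinates
and omit the votes. With random examples alone and no monotonicity, shortlist
every free coordinate. The same $M$ examples then suffice, and the time is
$n^{O(d)}\poly(m/\gamma)$. This recovers the decision tree lifter
of~\cite{BLST25} for the uniform base distribution. In that setting
Sections~\ref{sec:split} and~\ref{sec:votes} are unnecessary, since the
induction can follow the true tree and every $\Delta$ term is zero. (The
results of~\cite{BLST25} also cover other base distributions and subcube
partitions, which we do not treat.)
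\end{remark}

\begin{remark}[Robust and agnostic learners]
\label{rem:robust}
Only the case $t=0$ changes. Suppose that, for some $c\ge1$ and every $\eta$,
$\A$ $(\eps+c\eta,\frac12)$-learns $\Cl$ under all distributions within
distance $\eta$ of uniform. Then each batch yields a candidate of excess at
most $c\eta$ with probability at least $\frac12$. So $c$ can replace $4m$ in
$\tau$ and in Proposition~\ref{prop:main}, and the time becomes
$\poly(n,m)\cdot(dc/\gamma)^{O(d)}$.

If $\A$ is agnostic and $f$ is arbitrary, let $f^\circ\in\Cl$ attain the least
error $\mathrm{opt}$ under $\D$, and redefine
$\ex_\rho(h)=\max\{0,\err_\rho(h)-\err_\rho(f^\circ)-\eps\}$. Since
$f^\circ_\rho\in\Cl$, a successful batch yields excess at most
$2\eta\le4m\Delta_0(\rho)$. The final error is $\mathrm{opt}+\eps+\gamma$.
\end{remark}

\section{Learning the distribution: Proof of Theorem~\ref{thm:decomp}}
\label{sec:decomp}

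The algorithm is maximum likelihood over the trees allowed by the shortlists.
Set $\tau=\eps^2/(4(d+1)^2)$ and $\lambda=\tau^4/4^d$, and draw
$\poly(2^d/\eps)\log(n/\delta)$ points with votes. There are at most
$(2n+1)^d$ subcubes with $|\rho|\le d$. So with probability at least
$1-\delta$, the empirical means of $\mathbf 1[x\in\rho]$ and
$v_i\mathbf 1[x\in\rho]$ are accurate to within $\lambda$ for all such $\rho$
and all $i$. Assume that they are.

Call $\rho$ \emph{heavy} if $\D(\rho)\ge\tau2^{-d}$. For heavy $\rho$,
dividing the second mean by $\D(\rho)$ estimates $\E[v_i\mid x\in\rho]$ to
within $\tau^2/3$. By Corollary~\ref{cor:short}, the shortlist of the points
in $\rho$ then contains every $i$ with $\Inf_i(\rho)>\tau$.

\paragraph{The algorithm.}
A tree of depth at most $d$ is \emph{admissible} if each internal node queries
a coordinate on that node's shortlist. For a tree $T$, let $\D_T$ spread the
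mass $\D(\ell)$ uniformly over each leaf $\ell$. With $\U$ uniform on
$\bits^n$,
\[
  \KL(\D\,\|\,\D_T)=\KL(\D\,\|\,\U)-\Phi(T),
  \qquad\text{where}\quad
  \Phi(T)=\sum_{\ell}\D(\ell)\ln\big(2^{|\ell|}\D(\ell)\big).
\]
Define $\hat\Phi$ and $\hat\D_T$ in the same way from the empirical masses.
The algorithm finds an admissible $T$ maximizing $\hat\Phi$ and outputs
$\hat\D_T$. Since $\hat\Phi$ is a sum over leaves, $T$ is found by a recursion
that takes, at each node, the best of stopping and the shortlisted splits.
This takes $O((2k)^d)=(d/\eps)^{O(d)}$ calls.

\paragraph{Some admissible tree is good.}
If $\D(\rho)>0$ and $|\rho|+t\le d$, then there is an admissible subtree at
$\rho$, of depth at most $t$, with
\[
  \sum_{\text{heavy leaves }\ell}\D(\ell)\,\Delta_0(\ell)
  \le\D(\rho)\big(\Delta_t(\rho)+t\tau\big).
\]
Indeed, a single leaf works if $t=0$ or $\rho$ is not heavy. Otherwise apply
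Lemma~\ref{lem:split}(b) and induct on $t$: take the subtree for $(\rho,t-1)$
if Skip holds, and join the subtrees for $(\rho_{i,\pm1},t-1)$ if Split holds.
(A side of mass zero becomes a leaf.)

Let $T^\circ$ be the tree obtained for $(\bits^n,d)$. Its leaves that are not
heavy have total mass at most $\tau$, so Lemma~\ref{lem:split}(a) gives
$\TV(\D,\D_{T^\circ})\le(d+1)\tau$. Moreover $\D\le2^d\D_{T^\circ}$ pointwise,
because $\D$ takes the value $\D(x)$ on at least a $2^{-d}$ fraction of any
subcube containing $x$. For $q<p\le2^dq$,
\[
  p\ln(p/q)=(p-q)\ln(p/q)+q\ln(p/q)\le(d+1)(p-q),
\]
and terms with $p\le q$ contribute nothing positive to the divergence. Hence
$\KL(\D\,\|\,\D_{T^\circ})\le(d+1)^2\tau$.

\paragraph{The output is good.}
The derivative of $u\ln u$ satisfies $\int_0^1(1+\ln u)^2\,du=1$, so
Cauchy--Schwarz gives $|p\ln p-q\ln q|\le\sqrt{|p-q|}$ on $[0,1]$. Thus
$|\hat\Phi-\Phi|\le2^d(d+1)\sqrt\lambda\le\tau$ on every tree of depth at most
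$d$. The chosen tree therefore satisfies
\[
  \KL(\D\,\|\,\D_T)\le(d+1)^2\tau+2\tau\le\eps^2/2 .
\]
Pinsker's inequality, $\TV\le\sqrt{\KL/2}$, gives $\TV(\D,\D_T)\le\eps/2$.
Finally, $\TV(\D_T,\hat\D_T)\le2^d\lambda\le\eps/2$. \qed

\begin{thebibliography}{BLMT23}

\bibitem[BC18]{BC18}
R.~Bhattacharyya and S.~Chakraborty.
Property testing of joint distributions using conditional samples.
\emph{ACM Transactions on Computation Theory}, 2018.

\bibitem[BC\v{S}V23]{BCSV23}
A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c}, and E.~Vigoda.
Complexity of high-dimensional identity testing with coordinate conditional
sampling. In \emph{COLT}, 2023. arXiv:2207.09102.

\bibitem[BLMT23]{BLMT23}
G.~Blanc, J.~Lange, A.~Malik, and L.-Y.~Tan.
Lifting uniform learners via distributional decomposition.
In \emph{STOC}, 2023. arXiv:2303.16208.

\bibitem[BLP$^+$23]{BLP23}
G.~Blanc, J.~Lange, C.~Pabbaraju, C.~Sullivan, L.-Y.~Tan, and M.~Tiwari.
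Harnessing the power of choices in decision tree learning.
In \emph{NeurIPS}, 2023. arXiv:2310.01551.

\bibitem[BLQT21]{BLQT21}
G.~Blanc, J.~Lange, M.~Qiao, and L.-Y.~Tan.
Properly learning decision trees in almost polynomial time.
In \emph{FOCS}, 2021. arXiv:2109.00637.

\bibitem[BLST25]{BLST25}
G.~Blanc, J.~Lange, C.~Strassle, and L.-Y.~Tan.
A distributional-lifting theorem for PAC learning.
In \emph{COLT}, 2025. arXiv:2506.16651.

\bibitem[CRS15]{CRS15}
C.~Canonne, D.~Ron, and R.~Servedio.
Testing probability distributions using conditional samples.
\emph{SIAM Journal on Computing}, 2015.

\bibitem[LMN93]{LMN93}
N.~Linial, Y.~Mansour, and N.~Nisan.
Constant depth circuits, Fourier transform, and learnability.
\emph{Journal of the ACM}, 1993.

\bibitem[OSSS05]{OSSS05}
R.~O'Donnell, M.~Saks, O.~Schramm, and R.~Servedio.
Every decision tree has an influential variable.
In \emph{FOCS}, 2005.

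\bibitem[Val84]{Val84}
L.~Valiant.
A theory of the learnable.
\emph{Communications of the ACM}, 1984.

\end{thebibliography}
\end{document}
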